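\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cH}{\mathcal H}\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}\newcommand{\cL}{\mathcal L}\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}\newcommand{\cA}{\mathcal A}\newcommand{\cM}{\mathcal M}
\newcommand{\fD}{\mathfrak D}\newcommand{\sD}{\mathsf D}\newcommand{\fm}{\mathfrak m}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\lam}{\lambda}\newcommand{\um}{\underline m}\newcommand{\bmu}{\bar\mu}
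\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Stochastic Gradient Descent in Hilbert Scales:\\ Sharp Risk Bounds for Every Stopping Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tail-averaged mini-batch Stochastic Gradient Descent (SGD) for least squares in a Hilbert scale. M\"ucke and Reiss bounded its excess risk under a link condition, provided that it is stopped early relative to the sample size. We prove a bound that holds for every sample size, batch size and stopping time. It needs no trace condition, allows noise of bounded variance, and covers targets of any smoothness. Lower bounds show that it gives the worst-case risk up to constants, for all these parameters at once, whenever the regression function lies in the space where SGD is run or the link condition is two-sided. In the other cases considered it is sharp up to a logarithmic factor. We also determine the minimax rates without a lifting condition, which answers a question of M\"ucke and Reiss.
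\end{abstract}

\section{Introduction}

The smoothness of a regression function is often described by an operator, such as a differential operator, that does not depend on the distribution of the inputs. Such an operator generates a \emph{Hilbert scale} $(\cH_t)_t$. One may run SGD in one space $\cH_s$ of the scale while the target belongs to another space $\cH_u$. We ask how the excess risk then depends on $s$ and $u$, on the sample size $n$, and on the step-size $\gamma$, batch size $b$ and stopping time $T$.

In a single reproducing kernel Hilbert space (RKHS), optimal rates under source and capacity conditions are known for ridge regression and spectral algorithms \cite{CDV,BM,FS}, for one-pass SGD \cite{DB}, and for multi-pass SGD \cite{LR,PRB,MNR}. These results concern suitably tuned algorithms. Finer descriptions of the risk exist in more structured models. They include matching bounds for one-pass tail-averaged SGD \cite{ZLG}, scaling laws for multi-pass SGD with Gaussian features \cite{LWB}, and asymptotic learning curves of spectral algorithms with regular eigenfunctions \cite{LGSL}. For ridge regression with bounded features, \cite{MoR} gives an upper bound at every regularization level.

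Regularization in Hilbert scales goes back to Natterer \cite{Nat}, see also \cite{EHN}. Rastogi and Math\'e \cite{RM} treated spectral algorithms with random design and proved optimality under a lifting condition. The closest work to ours is that of M\"ucke and Reiss \cite{MR}, who analyzed SGD under a one-sided link condition of order $a$. Their main theorem assumes $s\le a$, a target in $\cH_s$, bounded outputs and a trace condition. It also restricts $\gamma T$ to order $n^{1/(1+\nu)}$ when the effective dimension grows with exponent $\nu$. They left open whether the resulting rate is optimal.

We remove these restrictions and show that the new bound cannot be improved. For instance, for regression functions in the unit ball of $\cH_u$ with $s\le u\le a+2s$, the worst-case excess risk is bounded above \emph{and below} by constant multiples of
\begin{equation}\label{eq:intro}
(\gamma T)^{-\frac{a+u}{a+s}}+(\gamma T)^{\nu}\Big(\frac1n+\frac1{bT}\Big)+\frac{\gamma T}{n^{1+(1-\nu)(a+s)/a}}\;,
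\end{equation}
with no relation imposed between $n$, $b$ and $T$. The classical bias-variance formula thus remains valid until $\gamma T\asymp n^{1+s/a}$, after which the risk grows linearly. We obtain the corresponding formula for every $u\ge0$, compute the minimax rates, and find exactly for which $u$ SGD in $\cH_s$ attains them.

\paragraph{Outline}
Sections \ref{sec:rkhs} and \ref{sec:scales} describe the learning problem and the Hilbert scale. Section \ref{sec:main} states and discusses the results. The proofs are in the Appendix.

\section{Learning in Reproducing Kernel Hilbert Spaces: The Setting}\label{sec:rkhs}

Let $(x_i,y_i)_{i\le n}$, $n\ge2$, be i.i.d.\ from a distribution $\rho$ on $\mathcal X\times\mathbb R$ with $\E y^2<\infty$, marginal $\rho_X$ and regression function $f_\rho$. Let $\cH$ be a separable RKHS with measurable kernel $K$. We write $K_x=K(x,\cdot)$ and denote by $\cS:\cH\to L^2=L^2(\rho_X)$ the inclusion. The target $f_\cH$ is the projection of $f_\rho$ onto the closure of the range of $\cS$. The excess risk of $f\in\cH$ is $\|f-f_\cH\|_{L^2}^2$.

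\begin{assumption}[Kernel and Noise]\label{ass:noise}
We have $\sup_xK(x,x)\le\kappa^2$ and, almost surely, $\operatorname{Var}(y|x)\le\sigma^2$ and $|f_\rho(x)-f_\cH(x)|\le\Delta$.
\end{assumption}

If $f_\rho\in\cH$ or $\cH$ is dense in $L^2$, then $\Delta=0$. If $|y|\le M$ and $f_\cH\in\cH$, as in \cite{MR}, one may take $\sigma=M$ and $\Delta=M+\kappa\|f_\cH\|_\cH$.

\section{Hilbert Scales: Link Conditions and an Example}\label{sec:scales}

Let $L$ be an unbounded, positive, self-adjoint operator on $\cH$ with bounded inverse. Set $\|f\|_t=\|L^tf\|_\cH$ for $t\in\mathbb R$, and let $\cH_t$ be the domain of $L^t$ for $t\ge0$. We use the link condition of \cite{MR}.

\begin{assumption}[Link Condition]\label{ass:link}
There are $a,\um>0$ with $\um\|h\|_{-a}\le\|\cS h\|_{L^2}$ for all $h\in\cH$.
\end{assumption}

In particular $\cS$ is injective, and we regard $\cH$ as a subspace of $L^2$. For $s\ge0$ define
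\[
\cB_s=\cS L^{-s},\quad \cT_s=\cB_s^*\cB_s,\quad \cL_s=\cB_s\cB_s^*,\quad \kappa_s=\sup_x\|L^{-s}K_x\|_\cH,
\]
and the \emph{effective dimension} $\cN(\tau)=\Tr[\cT_s(\cT_s+\tau)^{-1}]$. Two further quantities govern our bounds:
\[
\alpha=\frac a{a+s}\in(0,1],\qquad \lam_n=\Big(\frac{\kappa^2\um^{2\alpha-2}}n\Big)^{1/\alpha}.
\]
Lemma \ref{lem:lev} shows that the two assumptions imply a sup-norm inequality with exponent $\alpha$, of the kind postulated in \cite{SHS,PRB}. In particular, $\cN(\tau)\le\kappa^2\um^{2\alpha-2}\tau^{-\alpha}$ always holds.

\begin{example}[Sobolev Spaces]\label{ex:sob}
On the $d$-dimensional torus let $\cH=H^a$ with $a>d/2$ and $L=(I-\nabla^2)^{1/2}$, so that $\cH_t=H^{a+t}$. Assumption \ref{ass:link} holds if $\rho_X$ has a density bounded away from zero. If the density is also bounded above, then $\|\cS h\|_{L^2}\asymp\|h\|_{-a}$ and $\cN(\tau)\asymp\tau^{-\nu}$ for $\tau\le1$, with $\nu=d/(2a+2s)$.
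\end{example}

\section{SGD in Hilbert Scales: Upper and Lower Bounds}\label{sec:main}

\subsection{The Algorithm in $\cH_s$}

Let $j_1,j_2,\dots$ be independent and uniform on $\{1,\dots,n\}$, and independent of the data. The algorithm of \cite{MR} is $f_0=0$,
\[
f_{t+1}=f_t-\frac\gamma b\sum_{i=bt+1}^{b(t+1)}\big(f_t(x_{j_i})-y_{j_i}\big)L^{-2s}K_{x_{j_i}},\qquad \bar f_T=\frac2T\sum_{t=T/2+1}^Tf_t .
\]
We take $T\ge2$ even, so that the averaging weights sum to one. Throughout,
\[
\lam=\frac1{\gamma T},\qquad \mu=\max\{\lam,\lam_n\},\qquad \omega=\frac{\lam_n}\lam\log^{1/\alpha}\big(e+\cN(\mu)\big).
\]

\subsection{Excess Risk for Every Stopping Time}

With $\bar R_T(z)=\frac2T\sum_{t=T/2+1}^T(1-\gamma z)^t$, define
\[
\cA_T=\|\bar R_T(\cL_s)f_\cH\|_{L^2}^2,\qquad \cK(\lam)=\min_{f\in\cH_s}\big\{\|f-f_\cH\|_{L^2}^2+\lam\|f\|_s^2\big\}.
\]
The first quantity is the error of tail-averaged Gradient Descent (GD) on the population risk. Both are finite even if $f_\cH\notin\cH_s$.

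\begin{theorem}[Excess Risk]\label{thm:main}
Let Assumptions \ref{ass:noise} and \ref{ass:link} hold, and let $s\ge0$ and $\gamma\kappa_s^2\le1/2$. For all $n$, $b$ and $T$,
\begin{align*}
\E\|\bar f_T-f_\cH\|_{L^2}^2\le C_\alpha\bigg[\cA_T&+(\sigma^2+\Delta^2)\,\frac\mu\lam\,\cN(\mu)\Big(\frac1n+\frac1{bT}\Big)\\
&+\Big(\Big(\frac{\lam_n}\lam\Big)^\alpha+\omega+\frac{\gamma\kappa_s^2}b\Big)\cK(\lam)+\Omega\bigg],
\end{align*}
where $C_\alpha$ depends only on $\alpha$, and $\Omega=\Delta^2(1+\omega)\min\{1,(1+\omega)\cN(\mu)/n\}$.
\end{theorem}

To compare with \cite{MR}, we use the distance function $d_{s,u}(R)=\inf\{\|f-f_\cH\|_s:\|f\|_u\le R\}$. Theirs is the case $u=a$.

\begin{corollary}\label{cor:dist}
Suppose in addition that $f_\cH\in\cH_s$. Let $s\le u\le a+2s$, $\beta=\frac{u-s}{2(a+s)}$, $R>0$ and $\Sigma^2=\sigma^2+\Delta^2+\|f_\cH\|_s^2$. Up to a constant depending on $\alpha,\kappa,\kappa_s,\um$,
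\[
\E\|\bar f_T-f_\cH\|_{L^2}^2\lesssim\frac{d_{s,u}^2(R)+R^2(\gamma T)^{-2\beta}}{\gamma T}+\Sigma^2\Big(1+\frac\mu\lam\cN(\mu)\Big)\Big(\frac1n+\frac1{bT}\Big)+\Omega .
\]
\end{corollary}

\subsection{The Worst-Case Risk}

Fix $a>0$, $s,u\ge0$, $0<\nu\le\alpha$, $0<\um\le1/4$ and $Q\ge2+\sum_{k\ge2}2^{-k\nu/\alpha}$. Exponents $\nu>\alpha$ need not be considered, because the exponent $\alpha$ is automatic. In the rest of this section, constants depend only on these parameters unless a design is fixed.

\begin{definition}[Model Classes]
A \emph{design} is a tuple $\sD=(\mathcal X,\cH,L,\rho_X)$. The class $\fD_1$ consists of the designs with $K(x,x)\le1$ and $L\succeq I$ that satisfy Assumption \ref{ass:link} and $\cN(\tau)\le Q\tau^{-\nu}$ for all $\tau>0$. Its subclass $\fD_2$ also satisfies $\|\cS h\|_{L^2}\le\|h\|_{-a}$ for all $h\in\cH$.

Given $\sD$, let $\cM_u(\sD)$ be the set of distributions with marginal $\rho_X$, $|y|\le2$ and $\|f_\rho\|_u\le1$. The larger \emph{agnostic} set $\cM_u^{\rm ag}(\sD)$ requires $\|f_\cH\|_u\le1$ in place of $\|f_\rho\|_u\le1$.
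\end{definition}

Let $\fD\in\{\fD_1,\fD_2\}$. We speak of \emph{one-sided oversmoothing} if $\fD=\fD_1$ and $u<s$, and set
\[
(\theta,q)=\begin{cases}
\Big(\dfrac us,\ 1+\dfrac us\Big(\dfrac1\nu-1\Big)\Big)&\text{under one-sided oversmoothing},\\[3mm]
\Big(\min\Big\{\dfrac{a+u}{a+s},2\Big\},\ \dfrac{a+u}{\nu(a+s)}\Big)&\text{otherwise}.
\end{cases}
\]

\begin{theorem}[Matching Bounds]\label{thm:exact}
Let $\gamma\le1/2$ and $\gamma T\ge1$. With $\bmu=\max\{\lam,n^{-1/\alpha}\}$ put
\[
\Phi=\frac{\bmu}\lam\Big[\lam^\theta+\bmu^{-\nu}\Big(\frac1n+\frac1{bT}\Big)\Big],\qquad
\Phi^{\rm ag}=\Phi+\frac{\bmu}\lam\min\Big\{1,\frac{\bmu^{1-\nu}}{\lam n}\Big\}.
\]
Let $\mathcal W$ be the supremum of $\E\|\bar f_T-f_\cH\|_{L^2}^2$ over $\sD\in\fD$ and $\rho\in\cM_u(\sD)$. Define $\mathcal W^{\rm ag}$ likewise with $\cM_u^{\rm ag}(\sD)$. The following hold uniformly in $n,b,T,\gamma$.
\begin{enumerate}
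\item If $\theta+\nu>\alpha$, then $\mathcal W\asymp\Phi$. This condition always holds if $u\ge s$ or $\fD=\fD_2$.
\item If $\theta+\nu\le\alpha$, then $\Phi\lesssim\mathcal W\lesssim\Phi\log^{1/\alpha}n$.
\item In all cases, $\Phi^{\rm ag}\lesssim\mathcal W^{\rm ag}\lesssim\Phi^{\rm ag}\log^{2/\alpha}n$.
\end{enumerate}
\end{theorem}

For $s\le u\le a+2s$, the quantity $\Phi$ has the order \eqref{eq:intro}.

\subsection{Minimax Rates}

Let $\fm_n(\sD)=\inf_{\hat f}\sup_{\rho\in\cM_u(\sD)}\E\|\hat f-f_\rho\|_{L^2}^2$, where the estimator $\hat f$ may use the design.

\begin{theorem}[Minimax Risk]\label{thm:minimax}\
\begin{enumerate}
\item We have $\sup_{\sD\in\fD}\fm_n(\sD)\asymp n^{-q/(q+1)}$.
\item Fix $\sD\in\fD_1$ and $u>s$, and let $\ell_1\ge\ell_2\ge\dots$ be the eigenvalues of $L^{-1}$. Then $\fm_n(\sD)\asymp n^{-q/(q+1)}$ if and only if $\ell_j\asymp j^{-1/(2\nu(a+s))}$.
\end{enumerate}
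\end{theorem}

\begin{corollary}\label{cor:tuning}
Consider all tunings with $\gamma\le1/2$ and $\gamma T\ge1$. If $\theta+\nu>\alpha$, the smallest order of $\mathcal W$ is $n^{-\theta/(\theta+\nu)}$. It is attained if and only if
\[
\gamma T\asymp n^{1/(\theta+\nu)}\qquad\text{and}\qquad bT\gtrsim n .
\]
If $\theta+\nu\le\alpha$, the smallest order is $n^{-\theta/\alpha}$ up to a factor $\log^{1/\alpha}n$. Tuned SGD in $\cH_s$ is minimax optimal over $\fD_1$ exactly when $s\le u\le a+2s$, and over $\fD_2$ exactly when $u\le a+2s$.
\end{corollary}

We now relate these results to earlier work.

\textbf{(a) The theorem of M\"ucke and Reiss.} Their hypothesis $n\ge\gamma T\max\{1,\cN(\lam)\}$ implies $\mu/\lam\le1+\omega\lesssim1$. Moreover $\cN(\mu)\le\cN(\lam)\le(\gamma T)^\nu\Tr\cT_s^\nu$. For $\gamma T\ge1$, Corollary \ref{cor:dist} with $u=a$ therefore gives the leading terms of their bound, with $\Sigma$ as noise constant and without their remainder. In Example \ref{ex:sob}, the variance $\cN(\lam)/n$ is now established up to $\gamma T\asymp n^{1+s/a}$ instead of $n^{1/(1+\nu)}$.

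\textbf{(b) Their open question.} They ask for a lower bound matching their rate $n^{-(1+2\beta)/(1+2\beta+\nu)}$ for targets in $\cH_a$, when $a>1/4$ and no lifting condition is assumed. For $u=a\ge s$ this rate equals $n^{-q/(q+1)}$. By Theorem \ref{thm:minimax} it is optimal for every $a>0$ when $\nu\le\alpha$. For $s<a$, part 2 identifies the individual designs on which it is optimal. When $\nu>\alpha$ the rate is not optimal, since $\nu$ may be replaced by $\alpha$.

\textbf{(c) Tuned rates.} The range $u\le a+2s$ is classical for deterministic noise \cite{Nat,EHN}. For $s\le u\le a+2s$, the tuned upper rate also follows from \cite{MNR} and the Heinz inequality, under the additional hypotheses made there. For $\theta+\nu<1$, the exponents in Corollary \ref{cor:tuning} appear as upper bounds in \cite{PRB}, for uniform averaging at prescribed stopping times. What we add is the bound for all parameters and the lower bounds. The latter show, for example, that the parameter relations used in \cite{MR} are necessary.

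\textbf{(d) Late stopping.} The ridge bound of \cite{MoR} has variance term $\sigma^2(1+\kappa_s^2/(n\lam))\cN(\lam)/n$, which deteriorates once $\lam<1/n$. Ours does so only for $\lam<\lam_n\asymp n^{-1-s/a}$, and then at the correct speed. The key is Proposition \ref{prop:inverse}, a bound on the expected empirical resolvent that needs no logarithmic oversampling. In the agnostic case, the risk past this point first grows quadratically in $\gamma T$. A related gap between well-specified and agnostic least squares was found in \cite{VZ}.

\textbf{(e) Limitations.} We do not determine the exact logarithmic factors in parts 2 and 3 of Theorem \ref{thm:exact}. We also do not treat the preconditioned case $s<0$.

\appendix
\section{Notation}

We drop the index $s$ from $\cB_s,\cT_s,\cL_s$ and write $\phi_x=L^{-s}K_x$, $\phi_i=\phi_{x_i}$, $\bx=(x_i)_i$ and $\cK=\cK(\lam)$. Equip $\mathbb R^n$ with $\|v\|_n^2=\frac1n\sum_iv_i^2$, and let
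\[
\cB_\bx h=(\ip{h,\phi_i})_{i\le n},\qquad A=\cB_\bx^*\cB_\bx=\frac1n\sum_i\phi_i\otimes\phi_i .
\]
We split the outputs as $\by=\mathbf f+\boldsymbol\delta+\boldsymbol\varepsilon$, with entries $f_\cH(x_i)$, $(f_\rho-f_\cH)(x_i)$ and $y_i-f_\rho(x_i)$. Let $L^{-s}h_\lam$ be the minimizer defining $\cK$, and put
\[
\hat\cK=\|\mathbf f-\cB_\bx h_\lam\|_n^2+\lam\|h_\lam\|^2,\qquad \zeta=\cB_\bx^*\boldsymbol\delta,\qquad U=\|(A+\lam)^{-1/2}\zeta\|^2 .
\]

We work with $h_t=L^sf_t$. Its conditional mean given the data is the GD iterate
\[
g_t=G_t(A)\cB_\bx^*\by,\qquad G_t(z)=\gamma\sum_{k=0}^{t-1}(1-\gamma z)^k .
\]
A bar with index $T$ denotes the tail average, so $\bar R_T(z)=1-z\bar G_T(z)$. For $0\le z\le1/\gamma$ and $t\le T$,
\begin{equation}\label{eq:filter}
0\le G_t(z)\le\min\Big\{\frac1z,\frac1\lam\Big\}\le\frac2{z+\lam},\qquad 0\le\bar R_T(z)\le e^{-z/(2\lam)},\qquad \bar G_T(z)\ge\frac1{z+2\lam}.
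\end{equation}
The last bound follows from the second and $e^{-v}\le1/(1+v)$. We use two consequences. First, if $v_0=0$ and $v_{k+1}=(I-\gamma A)v_k+\gamma\xi_k$, then
\begin{equation}\label{eq:psi}
\bar v_T=\sum_{k=0}^{T-1}\Psi_k(A)\xi_k,\qquad 0\le\Psi_k(z)=\frac{2\gamma}T\sum_{t=\max\{T/2,k\}+1}^T(1-\gamma z)^{t-1-k}\le\frac4{T(z+\lam)} .
\end{equation}
Second, $\frac1T\sum_{k<T}(1-\gamma z)^{2k}\le\lam G_T(z)$. Hence, for any operator $B$ with $\gamma\|B\|^2\le1$ and any $f$,
\begin{equation}\label{eq:avg}
\frac1T\sum_{k=0}^{T-1}\|(I-\gamma BB^*)^kf\|^2\le2\lam\ip{f,(BB^*+\lam)^{-1}f}=2\min_h\big\{\|Bh-f\|^2+\lam\|h\|^2\big\}.
\end{equation}
In Propositions \ref{prop:gd}--\ref{prop:Z}, the constants hidden in $\lesssim$ depend only on $\alpha$.

\section{Estimates in the Hilbert Scale}

\begin{lemma}\label{lem:lev}
For all $x$ and $\tau>0$ we have $\|(\cT+\tau)^{-1/2}\phi_x\|^2\le n(\lam_n/\tau)^\alpha$. The same bound holds for $\cN(\tau)$.
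\end{lemma}

\begin{proof}
Let $h\in\cH$ and $f=L^{-s}h$. H\"older's inequality for the spectral measure of $L$ gives $\|f\|_0\le\|f\|_{-a}^{1-\alpha}\|f\|_s^\alpha$. By the link condition,
\[
\ip{h,\phi_x}^2=f(x)^2\le\kappa^2\um^{2\alpha-2}\|\cB h\|^{2-2\alpha}\|h\|^{2\alpha}\le\kappa^2\um^{2\alpha-2}\tau^{-\alpha}\ip{h,(\cT+\tau)h}.
\]
This is the first claim. Integrating it over $x$ gives the second.
\end{proof}

\begin{lemma}\label{lem:bias}\
\begin{enumerate}
\item In the setting of Corollary \ref{cor:dist}, $\cA_T^{1/2}\le\lam^{1/2}\big(d_{s,u}(R)+(1+\um^{-1})R\lam^\beta\big)$.
\item Let $0\le u<s$ and $c\ge0$, and suppose $\|\cS h\|_{L^2}\le\|h\|_{-c}$ on $\cH$. Then $\cA_T\le\cK\le\lam^{\frac{c+u}{c+s}}\|f_\cH\|_u^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r>0$ write $f^-=\mathbf 1_{[0,r]}(L)f$ and $f^+=f-f^-$.

1. For $f\in\cH_s$ we have $\|\bar R_T(\cL)f\|_{L^2}=\|\cT^{1/2}\bar R_T(\cT)L^sf\|\le\lam^{1/2}\|f\|_s$ by \eqref{eq:filter}. The link condition gives $\um\|L^{-a-s}h\|\le\|\cT^{1/2}h\|$, so
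\[
\|L^{-a-s}\bar R_T(\cT)\cT^{1/2}\|\le\um^{-1}\|\cT\bar R_T(\cT)\|\le\um^{-1}\lam .
\]
Passing to the adjoint yields $\|\bar R_T(\cL)f\|_{L^2}\le\um^{-1}\lam\|f\|_{a+2s}$ for $f\in\cH_{a+2s}$. Now let $\|f\|_u\le R$ and $r=\lam^{-1/(2a+2s)}$. Then $\|f^+\|_s\le R\lam^\beta$ and $\lam^{1/2}\|f^-\|_{a+2s}\le R\lam^\beta$. Apply the first estimate to $f_\cH-f$ and $f^+$, and the second to $f^-$. Then take the infimum over $f$.

2. Since $\bar R_T(z)^2\le\lam/(z+\lam)$, the identity in \eqref{eq:avg} gives $\cA_T\le\cK$. With $r=\lam^{-1/(2c+2s)}$, we have $\cK\le\|f_\cH^+\|_{-c}^2+\lam\|f_\cH^-\|_s^2\le r^{-2(c+u)}\|f_\cH\|_u^2$.
\end{proof}

\section{Error Bounds for Gradient Descent}

We use Propositions \ref{prop:inverse} and \ref{prop:Z}. They are proved in Appendix \ref{app:prob} from Lemma \ref{lem:lev}, and the latter defines the random variables $Z$ and $W$.

\begin{proposition}\label{prop:gd}
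Under the assumptions of Theorem \ref{thm:main},
\[
\E\|\cB\bar g_T-f_\cH\|_{L^2}^2\lesssim\cA_T+\frac{\sigma^2\mu\,\cN(\mu)}{\lam n}+\big((\lam_n/\lam)^\alpha+\omega\big)\cK+\Omega .
\]
\end{proposition}

\begin{proof}
Write $g_t=g_t^f+g_t^\delta+g_t^\varepsilon$ according to the splitting of $\by$.

\emph{The parts $\boldsymbol\varepsilon$ and $\boldsymbol\delta$.} Given $\bx$, the $\varepsilon_i$ are independent and centered. Hence
\[
\E[\|\cB\bar g_T^\varepsilon\|^2|\bx]\le\frac{\sigma^2}n\Tr[\cT A\bar G_T(A)^2]\le\frac{2\sigma^2}n\Tr[\cT(A+\lam)^{-1}],
\]
and Proposition \ref{prop:inverse} applies. By \eqref{eq:order} and \eqref{eq:filter},
\[
\|\cB\bar g_T^\delta\|^2\le W\|(A+\lam)^{1/2}\bar G_T(A)\zeta\|^2\le4WU,
\]
whose mean is $\lesssim\Omega$ by \eqref{eq:mom}.

\emph{The part $\mathbf f$ on $\{Z=0\}$.} Let $p_k=G_k(\cT)\cB^*f_\cH$ be the population iterate and $r_k=f_\cH-\cB p_k=(I-\gamma\cL)^kf_\cH$ its residual. Then $\|\cB\bar p_T-f_\cH\|^2=\cA_T$. The difference $v_k=g_k^f-p_k$ obeys the recursion preceding \eqref{eq:psi} with
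\[
\xi_k=\frac1n\sum_ir_k(x_i)\phi_i-\cB^*r_k .
\]
This is a mean of centered i.i.d.\ vectors, so Lemma \ref{lem:lev} gives $\E\|(\cT+\lam)^{-1/2}\xi_k\|^2\le(\lam_n/\lam)^\alpha\|r_k\|_{L^2}^2$. On $\{Z=0\}$ we have $\cT+\lam\preceq6(A+\lam)$. Using this twice together with \eqref{eq:psi},
\[
\|\cB\bar v_T\|\le\frac{24}T\sum_{k<T}\|(\cT+\lam)^{-1/2}\xi_k\| .
\]
Jensen's inequality and \eqref{eq:avg} now give $\E[\mathbf 1_{Z=0}\|\cB\bar v_T\|^2]\lesssim(\lam_n/\lam)^\alpha\cK$.

\emph{The part $\mathbf f$ on $\{Z>1\}$.} We have
\[
\bar g_T^f-h_\lam=\bar G_T(A)\cB_\bx^*(\mathbf f-\cB_\bx h_\lam)-\bar R_T(A)h_\lam .
\]
Since $z(z+\lam)\bar G_T(z)^2\le2$ and $(z+\lam)\bar R_T(z)^2\le\lam$, it follows that $\|(A+\lam)^{1/2}(\bar g_T^f-h_\lam)\|^2\le4\hat\cK$. On this event $\cT\preceq6Z(A+\lam)$, and therefore $\|\cB\bar g_T^f-f_\cH\|^2\le Z(2\cK+48\hat\cK)$. The mean of the right side is $\lesssim\omega\cK$ by \eqref{eq:mom}.
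\end{proof}

\section{Error Bounds for SGD}

As in \cite{LR,PRB,MR}, we compare SGD with GD. Bounding the covariance of the iterates by a multiple of the identity is familiar from \cite{Jain}. We apply this to one part of the GD residuals and control the other part only on average. This avoids any sup-norm bound on the iterates.

\subsection{The SGD Variance}

\begin{proposition}\label{prop:sgd}
Under the assumptions of Theorem \ref{thm:main},
\[
\E\|\cB(\bar h_T-\bar g_T)\|^2\lesssim\frac{(\sigma^2+\Delta^2)\mu\,\cN(\mu)}{\lam\,bT}+\frac{\gamma\kappa_s^2}b\big((1+\omega)\cK+\Omega\big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the GD residuals.} We have $\by-\cB_\bx g_k=P_k\by$ with $P_k=(I-\gamma\cB_\bx\cB_\bx^*)^k$. This symmetric matrix is a contraction, so its rows have Euclidean norm at most one and $\E[(P_k\boldsymbol\varepsilon)_i^2|\bx]\le\sigma^2$. Also $P_k\boldsymbol\delta=\boldsymbol\delta-\cB_\bx G_k(A)\zeta$. With $V=\sigma^2+3\Delta^2$ we obtain
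\[
\E[(P_k\by)_i^2|\bx]\le V+w_{ik},\qquad w_{ik}=3(P_k\mathbf f)_i^2+3\ip{\phi_i,G_k(A)\zeta}^2 .
\]
By \eqref{eq:avg} and $zG_k(z)^2\le2/(z+\lam)$, the means $w_k=\frac1n\sum_iw_{ik}$ satisfy $\frac1T\sum_{k<T}w_k\le6(\hat\cK+U)$.

\emph{Step 2: the covariance.} The difference $v_k=h_k-g_k$ obeys $v_{k+1}=(I-\gamma A)v_k+\gamma\xi_k$. Here $\xi_k$ is the mini-batch mean of $(y_i-\ip{h_k,\phi_i})\phi_i$ minus its mean over the whole sample. It is centered given the data and the earlier batches. Let $C_k=\E[v_k\otimes v_k|\bx]$ and $\Xi_k=\E[\xi_k\otimes\xi_k|\bx]$. As $v_k$ is centered given the data,
\[
C_{k+1}=(I-\gamma A)C_k(I-\gamma A)+\gamma^2\Xi_k,\qquad \Xi_k\preceq\frac1{bn}\sum_i\big(V+w_{ik}+\ip{\phi_i,C_k\phi_i}\big)\phi_i\otimes\phi_i .
\]
Define $C_0'=0$, $w_{ik}'=w_{ik}+\ip{\phi_i,C_k'\phi_i}$ and
\[
C_{k+1}'=(I-\gamma A)C_k'(I-\gamma A)+\frac{\gamma^2}n\sum_iw_{ik}'\,\phi_i\otimes\phi_i .
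\]
We claim that
\begin{equation}\label{eq:cov}
C_k\preceq V\kappa_s^{-2}I+C_k',\qquad \Xi_k\preceq\frac1{bn}\sum_i(2V+w_{ik}')\,\phi_i\otimes\phi_i .
\end{equation}
The first inequality holds for $k=0$, and at any $k$ it implies the second. Together they imply the first at $k+1$, because $(I-\gamma A)^2+2\gamma^2\kappa_s^2A\preceq I$. This proves \eqref{eq:cov}.

Let $w_k'=\frac1n\sum_iw_{ik}'=w_k+\Tr[AC_k']$. Taking traces in the definition of $C'_{k+1}$ gives
\[
\Tr C_{k+1}'\le\Tr C_k'-\gamma\Tr[AC_k']+\frac\gamma2w_k'=\Tr C_k'+\gamma w_k-\frac\gamma2w_k' .
\]
Summing over $k$, we get $\sum_{k<T}w_k'\le2\sum_{k<T}w_k\le12T(\hat\cK+U)$.

\emph{Step 3: averaging.} The $\xi_k$ are martingale differences, so \eqref{eq:psi} and \eqref{eq:cov} give
\[
\E[\|\cB\bar v_T\|^2|\bx]\le\frac1{bn}\sum_{k<T}\sum_i(2V+w_{ik}')\|\cB\Psi_k(A)\phi_i\|^2 .
\]
By \eqref{eq:psi} and \eqref{eq:order},
\[
\frac1n\sum_i\|\cB\Psi_k(A)\phi_i\|^2\le\frac{16}{T^2}\Tr[\cT(A+\lam)^{-1}],\qquad \max_i\|\cB\Psi_k(A)\phi_i\|^2\le\frac{16W\gamma\kappa_s^2}T .
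\]
Use the first bound for the terms with $2V$ and the second for those with $w'_{ik}$. This yields
\[
\E[\|\cB\bar v_T\|^2|\bx]\le\frac{32V}{bT}\Tr[\cT(A+\lam)^{-1}]+\frac{192\gamma\kappa_s^2}b\,W(\hat\cK+U).
\]
Propositions \ref{prop:inverse} and \ref{prop:Z} finish the proof.
\end{proof}

\subsection{Final Upper Bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\bar h_T-\bar g_T$ is centered given the data, the excess risk is the sum of the quantities bounded in Propositions \ref{prop:gd} and \ref{prop:sgd}. Now use $\gamma\kappa_s^2/b\le1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dist}]
Lemma \ref{lem:bias} bounds $\cA_T$. Taking $f=f_\cH$ or $f=0$ shows $\cK\le\min\{\lam,\kappa_s^2\}\|f_\cH\|_s^2$. Since $\lam_n\lesssim1/n$, we get
\[
(\lam_n/\lam)^\alpha\cK\lesssim\frac{\|f_\cH\|_s^2}n,\qquad \omega\cK\lesssim\frac{(1+\cN(\mu))\|f_\cH\|_s^2}n,\qquad \frac\gamma b\cK\le\frac{\|f_\cH\|_s^2}{bT}.\qedhere
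\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}, upper bounds]
We apply Theorem \ref{thm:main} with $\kappa=1$, $\kappa_s\le1$ and $\sigma=2$. Then $\mu\asymp\bmu\le1$. Put $\theta'=\min\{\theta,1\}$. Lemma \ref{lem:bias} gives
\[
\cA_T\lesssim\lam^\theta,\qquad \cK\le\lam^{\theta'} .
\]
Indeed, for $u\ge s$ use part 1 with benchmark $\min\{u,a+2s\}$ and $R=1$, together with $\cK\le\lam$. For $u<s$ use part 2, with $c=0$ on $\fD_1$ and $c=a$ on $\fD_2$.

The variance term is $\lesssim\Phi$, and so is $\gamma\lam^{\theta'}/b\le\lam^\theta+1/(bT)$. With $l=\log^{1/\alpha}(e+Q\mu^{-\nu})\lesssim\log^{1/\alpha}n$,
\[
\big((\lam_n/\lam)^\alpha+\omega\big)\cK\le2\,\frac\mu\lam\Big(\frac{\lam_n}\mu\Big)^\alpha l\,\lam^{\theta'} .
\]
If $\theta+\nu>\alpha$, then also $\theta'+\nu>\alpha$, and $(\lam_n/\mu)^\alpha l\lam^{\theta'}\lesssim l\mu^{\theta'-\alpha}/n\lesssim\mu^{-\nu}/n$. Otherwise $\theta'=\theta$ and the display is $\lesssim l\Phi$. This proves the upper bounds in parts 1 and 2, where $\Delta=0$. For part 3 take $\Delta=3$. Since $1+\omega\le2l\mu/\lam$, we have $\Omega\lesssim l^2\Phi^{\rm ag}$.
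\end{proof}

\section{Lower Bounds and Minimax Rates}

We build designs from finite \emph{blocks}. A block consists of finitely many atoms of total mass at most $1/2$, feature vectors $K_x$ of norm at most one in a Euclidean space with orthonormal basis $(e_j)$, and a diagonal operator $L\succeq I$.

To complete a block to a design, add for each $k\ge2$ an atom of mass $2^{-k}$. Its feature is a new orthonormal vector $e_k'$, and $Le_k'=2^{k/(2a)}e_k'$. Put the remaining mass on a point with feature zero. Then $L$ is unbounded, and $\|\cS h\|_{L^2}=\|h\|_{-a}$ on the added part. Each block below has $\Tr\cT^\nu\le2$. Since $\cN(\tau)\le\tau^{-\nu}\Tr\cT^\nu$, the capacity condition holds by the choice of $Q$. Only the link conditions on the block remain to be checked.

The operators $\cT$ and $A$ leave the block invariant. Coordinates and matrix entries refer to $(e_j)$, and $n_w$ is the number of sample points equal to an atom $w$. By Jensen's inequality, a lower bound for the risk of GD also holds for SGD.

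\subsection{Lower Bounds for SGD}

\begin{proof}[Proof of Theorem \ref{thm:exact}, lower bounds]
Let $N=\lfloor\bmu^{-\nu}\rfloor\ge\bmu^{-\nu}/2$.

\emph{Step 1: the variance.} Take atoms $v_j,w_j$, $j\le N$, each of mass $p=\bmu^\alpha/4$. Their total mass is at most $1/2$ because $\nu\le\alpha$. Let
\[
K_{v_j}=e_j,\qquad K_{w_j}=(\lam/\bmu)^{1/2}e_j,\qquad L=\bmu^{-1/(2a+2s)}I .
\]
Then $\|\cS h\|_{L^2}^2/\|h\|_{-a}^2\in[\frac14,\frac12]$, and $\cT$ is diagonal with entries in $[\bmu/4,\bmu/2]$. So the design lies in $\fD_2$. Let $y$ be a uniform random sign independent of $x$, so that $f_\rho=0$.

Suppose first that $\lam<\bmu$. Then $p=1/(4n)$ and $bT\ge1/\lam\ge n$. With probability $np(1-2p)^{n-1}\ge1/8$, the sample contains $w_j$ once and misses $v_j$. In that case $A_{jj}=\lam$, and by \eqref{eq:filter},
\[
\E[\ip{\bar g_T,e_j}^2|\bx]=\frac{\lam\bar G_T(\lam)^2}n\ge\frac1{9\lam n}.
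\]
Summing over $j$, the risk is $\gtrsim N\bmu/(\lam n)$.

Suppose next that $\lam=\bmu$, so that $v_j$ and $w_j$ have the same feature. Given the inputs and the batches, $\bar f_T(v_j)=\sum_ic_iy_i$. The coefficient $c_i$ vanishes unless $x_i\in\{v_j,w_j\}$ and the index $i$ has been drawn. The expected number of such indices is at most $2p\min\{n,bT\}$. Running the algorithm with all outputs equal to one shows that
\[
\E\Big[\sum_ic_i\Big|\bx\Big]=A_{jj}\bar G_T(A_{jj})\ge\frac{A_{jj}}{A_{jj}+2\lam}.
\]
Now $A_{jj}$ is $\lam^{1-\alpha}/n$ times a binomial variable with parameters $(n,\lam^\alpha/2)$, and $n\lam^\alpha\ge1$. Hence $\E A_{jj}=\lam/2$ and $\E A_{jj}^2\le3\lam^2/4$. Two applications of the Cauchy--Schwarz inequality give
\[
\E\sum_ic_i\ge\frac{(\E A_{jj})^2}{\E[A_{jj}(A_{jj}+2\lam)]}\ge\frac17,\qquad \E\bar f_T(v_j)^2=\E\sum_ic_i^2\ge\frac1{98\,p\min\{n,bT\}} .
\]
The risk is therefore at least $N/(49\min\{n,bT\})$. In both cases,
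\[
\mathcal W\gtrsim\frac{\bmu^{1-\nu}}\lam\Big(\frac1n+\frac1{bT}\Big).
\]

\emph{Step 2: $\mathcal W\gtrsim\lam^\theta$ for $u\le a+2s$.} Let $c=0$ under one-sided oversmoothing and $c=a$ otherwise, and let $r=\lam^{1/(2c+2s)}\le1$. Take one atom of mass $1/2$ with feature $r^ce_1$, and let $Le_1=r^{-1}e_1$. This design lies in $\fD$. Let $f_\rho=r^ue_1$ and $y=f_\rho(x)$. Then
\begin{equation}\label{eq:noiseless}
\bar g_T=(I-\bar R_T(A))L^sf_\rho .
\end{equation}
We have $A_{11}\le\lam$, so $\bar R_T(A_{11})\ge(1-1/T)^T\ge1/4$. The risk is at least $r^{2c+2u}/32=\lam^\theta/32$.

\emph{Step 3: $\mathcal W\gtrsim\lam^2$ for every $u$.} Take atoms $v,w$, each of mass $1/4$, with
\[
K_v=e_0,\quad K_w=(e_0+\lam^{\alpha/2}e_1)/\sqrt2,\quad Le_0=e_0,\quad Le_1=\lam^{-1/(2a+2s)}e_1 .
\]
The ratio $\|\cS h\|_{L^2}^2/\|h\|_{-a}^2$ lies between $(2-\sqrt2)/8>1/16$ and $(2+\sqrt2)/8$, so the design lies in $\fD_2$. Let $f_\rho=e_0$ and $y=f_\rho(x)$. Since $\phi_w=(e_0+\sqrt\lam e_1)/\sqrt2$, the block of $A$ has $A_{01}=\sqrt\lam\,n_w/(2n)$ and eigenvalues $z_1\le1$, $z_2\le A_{11}\le\lam/2$.

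The off-diagonal entry of $\bar R_T(A)$ is $A_{01}$ times the divided difference $\bar R_T[z_1,z_2]$. The function $\bar R_T$ is convex and decreasing on $[0,1]$, and $\bar R_T'(\lam)\le-1/(8\lam)$. Thus
\[
\bar R_T[z_1,z_2]\le\bar R_T[1,\lam/2]\le\bar R_T(\lam)-\bar R_T(\lam/2)\le-\frac1{16}.
\]
By \eqref{eq:noiseless}, $\E\ip{\bar g_T,e_1}\ge\sqrt\lam/128$. By the link condition, the risk is at least $\um^2\lam\,\E\ip{\bar g_T,e_1}^2\gtrsim\lam^2$.

\emph{Step 4: $\mathcal W\gtrsim\bmu\lam^{\theta-1}$ for $\lam<\bmu$.} If $\theta\ge\alpha$, then $\lam^\theta\le1/n$ and Step 1 suffices. Otherwise we are in the case of one-sided oversmoothing. Take an atom $v$ of mass $1/(4n)$ and an atom $w$ of mass $1/4$. With $\epsilon^2=\lam\bmu^{\alpha-1}\le1/n$, let
\[
K_v=e_1,\quad K_w=(e_0+\epsilon e_1)/\sqrt2,\quad Le_0=\lam^{-1/(2s)}e_0,\quad Le_1=\bmu^{-1/(2a+2s)}e_1 .
\]
For $h=c_0e_0+c_1e_1$,
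\[
\|h\|_{-a}^2\le c_0^2+c_1^2/n\le2(c_0+\epsilon c_1)^2+3c_1^2/n\le16\|\cS h\|_{L^2}^2,
\]
so the design lies in $\fD_1$. Let $f_\rho=\lam^{\theta/2}e_0$ and $y=f_\rho(x)$. Then $\|f_\rho\|_u=1$ and $\phi_w=\sqrt{\lam/2}\,(e_0+e_1)$.

With probability at least $3/4$ the sample misses $v$. Given this event, $n_w/n$ has mean at least $1/4$. On it, the block of $A$ has rank at most one, with eigenvalue $\lam n_w/n$ in the direction $e_0+e_1$. So \eqref{eq:noiseless} and \eqref{eq:filter} give $\ip{\bar g_T,e_1}\ge\frac{n_w}{6n}\lam^{(\theta-1)/2}$. The atom $v$ contributes $\frac{\bmu}4\ip{\bar g_T,e_1}^2$ to the risk, which proves the claim.

Steps 1--4 show that $\mathcal W^{\rm ag}\ge\mathcal W\gtrsim\Phi$.

\emph{Step 5: the agnostic term.} If $\lam=\bmu$, then $\Phi^{\rm ag}\le2\Phi$. So let $\lam<\bmu$, and note that $N\le n$. Take atoms $v_1,\dots,v_N$, each of mass $1/(4n)$, and an atom $w$ of mass $1/4$. With $\epsilon=\min\{1,\lam n/(4N\bmu)\}^{1/2}$, let
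\[
K_{v_j}=e_j,\qquad K_w=-\frac\epsilon n\sum_je_j,\qquad L=\bmu^{-1/(2a+2s)}I .
\]
Again $\|\cS h\|_{L^2}^2/\|h\|_{-a}^2\in[\frac14,\frac12]$ and $\cT\preceq\bmu I$ on the block, so the design lies in $\fD_2$. Let $y=\epsilon$ at each $v_j$, $y=1$ at $w$, and $y=0$ elsewhere. Then $\E[yK_x]=0$, so $f_\cH=0$.

We have $\|\phi_w\|^2=\epsilon^2N\bmu/n\le\lam/4$, and $\|g_t\|^2\le1/\lam$ for $t\le T$ by \eqref{eq:filter}. The residual $1-\ip{g_t,\phi_w}$ is thus at least $1/2$. If the sample misses $v_j$, every GD step lowers the $j$-th coordinate by at least $\frac{\gamma n_w}{2n}\epsilon\sqrt{\bmu/n}$. Hence
\[
|\ip{\bar g_T,e_j}|\ge\frac{n_w}{4n\lam}\,\epsilon\sqrt{\bmu/n}.
\]
As in Step 4, the atom $v_j$ contributes $\gtrsim\epsilon^2\bmu^2/(n\lam^2)$ to the expected risk. The sum over $j$ has the order of $\Phi^{\rm ag}-\Phi$.
\end{proof}

\subsection{Minimax Rates and Optimal Tuning}

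\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Let $t_1(u)\ge t_2(u)\ge\dots$ be the positive eigenvalues of $\cL_u$, with $L^2$-orthonormal eigenfunctions $\psi_j$. The unit ball of $\cH_u$ is $\{\sum_jc_j\psi_j:\sum_jc_j^2/t_j(u)\le1\}$, and its elements are bounded by one. We first show by standard arguments that, for every $N\ge1$,
\begin{equation}\label{eq:mm}
\min\{t_N(u),N/n\}\lesssim\fm_n(\sD)\le t_N(u)+4N/n .
\end{equation}
The upper bound is achieved by $\hat f=\sum_{j\le N}\big(\frac1n\sum_iy_i\psi_j(x_i)\big)\psi_j$.

For the lower bound, let $\eta^2=\min\{t_N(u)/N,1/n\}$. For $\varsigma\in\{\pm1\}^N$, let $y\in\{\pm2\}$ have conditional mean $\eta\sum_{j\le N}\varsigma_j\psi_j(x)$. Two laws on $\{\pm2\}$ with means $m,m'\in[-1,1]$ have $\chi^2$-divergence at most $(m-m')^2/3$. The sample laws of neighboring sign vectors therefore have Kullback--Leibler divergence at most $4n\eta^2/3$, and total variation distance at most $\sqrt{2/3}$. Assouad's lemma \cite[Theorem 2.12]{Tsy} states that if neighbors are within total variation $v$, every estimator of $\varsigma$ has worst-case expected Hamming error at least $N(1-v)/2$. Estimate $\varsigma_j$ by the sign of $\ip{\hat f,\psi_j}_{L^2}$. Each wrong sign adds at least $\eta^2$ to the loss of $\hat f$, which proves \eqref{eq:mm}.

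\emph{Eigenvalue bounds.} Let $\sD\in\fD$. We have $t_j(0)\le1/j$ because $\Tr\cT_0\le1$, and $t_j(s)\lesssim j^{-1/\nu}$ because $j/2\le\cN(t_j(s))$. The link condition shows that $L^{-1}$ is compact and that
\begin{equation}\label{eq:eig}
t_j(u)\ge\um^2\ell_j^{2(a+u)}\quad\text{for all }u\ge0,\qquad\text{so}\qquad \ell_j\lesssim j^{-1/(2\nu(a+s))}.
\end{equation}
We claim that $t_j(u)\lesssim j^{-q}$. On $\fD_2$ this follows from $t_j(u)\le\ell_j^{2(a+u)}$. For $u\ge s$ it follows from the product inequality for singular values applied to $\cB_u=\cB_sL^{s-u}$:
\begin{equation}\label{eq:prod}
t_{2j-1}(u)\le t_j(s)\,\ell_j^{2(u-s)} .
\end{equation}
For $u<s$ write $\cB_u=\cB_sL^{s-u}\mathbf 1_{[0,r]}(L)+\cS L^{-u}\mathbf 1_{(r,\infty)}(L)$. The sum inequality for singular values gives $t_{2j-1}(u)^{1/2}\le r^{s-u}t_j(s)^{1/2}+r^{-u}t_j(0)^{1/2}$, and $r^{2s}=j^{1/\nu-1}$ yields the claim. Now \eqref{eq:mm} with $N=\lceil n^{1/(q+1)}\rceil$ gives $\fm_n(\sD)\lesssim n^{-q/(q+1)}$.

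\emph{Lower bound in part 1.} With the same $N$, take a block of $N$ atoms with features $e_1,\dots,e_N$. Under one-sided oversmoothing, give each atom mass $1/(2N)$ and let $L^{2s}=N^{1/\nu-1}I$. The link condition holds because $\nu\le\alpha$ implies $L^{-2a}\preceq N^{-1}I$. In the other cases, give each atom mass $N^{-\alpha/\nu}/2$ and let $L^{2a}=N^{\alpha/\nu}I$, which yields a design in $\fD_2$. On either block, $\cT_s=\frac12N^{-1/\nu}I$ and $\cT_u=\frac12N^{-q}I$. Apply \eqref{eq:mm}.

\emph{Part 2.} If $\ell_j\asymp j^{-1/(2\nu(a+s))}$, then \eqref{eq:eig} gives $t_j(u)\gtrsim j^{-q}$, and \eqref{eq:mm} gives the lower bound. Otherwise $\liminf_j\ell_jj^{1/(2\nu(a+s))}=0$ by \eqref{eq:eig}. By \eqref{eq:prod}, for each $\epsilon\in(0,1)$ there is then an $N$ with $t_N(u)\le\epsilon N^{-q}$. For $n=\lceil N^{q+1}/\epsilon\rceil$, \eqref{eq:mm} yields $n^{q/(q+1)}\fm_n(\sD)\le10\,\epsilon^{1/(q+1)}$. So the lower bound fails.
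\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tuning}]
We always have $\Phi\ge\lam^\theta+\lam^{-\nu}(1/n+1/(bT))\gtrsim n^{-\theta/(\theta+\nu)}$, and the first inequality is an equality for $\lam\ge n^{-1/\alpha}$. With Theorem \ref{thm:exact}, this proves the claims for $\theta+\nu>\alpha$. If $\theta+\nu\le\alpha$, then $\theta<1$ and $\Phi\ge\bmu\lam^{\theta-1}\ge n^{-\theta/\alpha}$. This order is attained by $\Phi$ for $\lam=n^{-1/\alpha}$ and $bT\ge n$.

Finally, $\theta/\nu\le q$, with equality exactly in the stated ranges of $u$. In those ranges $\theta+\nu>\alpha$. Comparing with Theorem \ref{thm:minimax} gives the last claim.
\end{proof}

\section{Probabilistic Tools}\label{app:prob}

The first proof adapts the golfing scheme of Gross \cite{Gross}, in which a fresh part of the sample corrects the error left by the previous part. Here the parts shrink while the regularization level grows, so that second moments suffice.

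\begin{proposition}\label{prop:inverse}
We have $\E(A+\mu)^{-1}\preceq C_\alpha(\cT+\mu)^{-1}$. Consequently, $\E\Tr[\cT(A+\lam)^{-1}]\le C_\alpha\frac\mu\lam\cN(\mu)$.
\end{proposition}

\begin{proof}
Let $n_k=\lfloor n2^{-k-1}\rfloor$, and let $J$ be the first index with $n_J=0$. Choose disjoint sets $I_0,\dots,I_{J-1}\subset\{1,\dots,n\}$ with $|I_k|=n_k\ge n2^{-k-2}$. Put
\[
\tau_k=4^{k/\alpha}\mu,\qquad A_k=\frac1n\sum_{i\in I_k\cup\dots\cup I_{J-1}}\phi_i\otimes\phi_i,\qquad A_J=0 .
\]
Let $c_k$ be the least constant with $\E(A_k+\mu)^{-1}\preceq c_k(\cT+\tau_k)^{-1}$. Since $A\succeq A_0$, it suffices to bound $c_0$.

As $\mu\ge\lam_n$, Lemma \ref{lem:lev} gives $\|(\cT+\tau_k)^{-1/2}\phi_x\|^2\le n4^{-k}$. Since $n<2^{J+1}$, we get $\cN(\tau_{J+1})\le1/2$ and hence $\|\cT\|\le\tau_{J+1}$. Therefore $c_J\le2\cdot4^{(J+1)/\alpha}$.

Fix $k<J$ and $v\in\cH$. Let $h=(\cT+\tau_k)^{-1}v$ and $D=\frac1{n_k}\sum_{i\in I_k}\phi_i\otimes\phi_i$. We decompose
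\[
v=Dh+\tau_kh+(\cT-D)h
\]
and bound each term in the norm $|g|_k^2=\ip{g,(A_k+\mu)^{-1}g}$. Note that $\ip{v,h}=\ip{h,\cT h}+\tau_k\|h\|^2$. Since $A_k\succeq2^{-k-2}D$,
\[
\E|Dh|_k^2\le2^{k+2}\,\E\ip{h,Dh}\le2^{k+2}\ip{v,h},\qquad |\tau_kh|_k^2\le\frac{\tau_k^2}\mu\|h\|^2\le4^{k/\alpha}\ip{v,h}.
\]
For the third term, $A_k\succeq A_{k+1}$ and $A_{k+1}$ is independent of $D$. So
\[
\E|(\cT-D)h|_k^2\le c_{k+1}\E\|(\cT+\tau_{k+1})^{-1/2}(\cT-D)h\|^2\le c_{k+1}\frac{n4^{-k-1}}{n_k}\ip{h,\cT h}\le2^{-k}c_{k+1}\ip{v,h}.
\]
It follows that $c_k\le6\cdot4^{(k+1)/\alpha}+3\cdot2^{-k}c_{k+1}$. Iterating,
\[
c_0\le6\sum_{k\ge0}3^k\,2^{-k(k-1)/2}\,4^{(k+1)/\alpha}<\infty .
\]
The second claim follows from $(A+\lam)^{-1}\preceq\frac\mu\lam(A+\mu)^{-1}$.
\end{proof}

\begin{proposition}\label{prop:Z}
There is a function $Z$ of $\bx$ with values in $\{0\}\cup(1,\infty)$ such that, with $W=6\mu/\lam+Z$,
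\begin{gather}
\cT\preceq6A+(1+Z)\lam,\qquad \cT+\mu\preceq W(A+\lam),\label{eq:order}\\
\E Z\lesssim\omega,\qquad \E[Z\hat\cK]\lesssim\omega\cK,\qquad \E[W\hat\cK]\lesssim(1+\omega)\cK,\qquad \E[WU]\lesssim\Omega .\label{eq:mom}
\end{gather}
\end{proposition}

\begin{proof}
Split the sample into two parts, each of size at least $n/3$. Their empirical covariance operators satisfy $D_1,D_2\preceq3A$. Define
\[
\Lambda_j=\min\{\tau\ge0:\cT\preceq2D_j+\tau\},\qquad Z_j=\frac{\Lambda_j}\lam\mathbf 1_{\Lambda_j>\lam},\qquad Z=\min\{Z_1,Z_2\}.
\]
Then \eqref{eq:order} holds, because $\Lambda_j\le(1+Z_j)\lam$ and $\lam\le\mu$.

\emph{The tail of $\Lambda_j$.} We use the following Bernstein inequality \cite[Theorem 7.7.1]{Tropp}, which goes back to \cite{Min}. Let $Y$ be a sum of independent centered symmetric matrices of norm at most $\epsilon$, and let $\E Y^2\preceq M$. Then, for $t\ge\|M\|^{1/2}+\epsilon/3$,
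\[
\PP(\lam_{\max}(Y)\ge t)\le4\,\frac{\Tr M}{\|M\|}\exp\Big(-\frac{t^2/2}{\|M\|+\epsilon t/3}\Big).
\]
For $\tau>0$, the event $\Lambda_j>\tau$ means that $Y=(\cT+\tau)^{-1/2}(\cT-D_j)(\cT+\tau)^{-1/2}$ has an eigenvalue above $1/2$. Compress $Y$ to a finite-dimensional subspace. By Lemma \ref{lem:lev}, its summands have norm at most $\epsilon=3(\lam_n/\tau)^\alpha$, and its variance is at most $\epsilon$ times the compression of $\cT(\cT+\tau)^{-1}$. Raising the top eigenvalue of this variance bound to $\epsilon$ gives a matrix $M$ with $\|M\|=\epsilon$ and $\Tr M\le\epsilon(1+\cN(\tau))$. For $\epsilon\le1/8$ we may take $t=1/2$. Letting the subspaces increase to $\cH$, we obtain
\[
\PP(\Lambda_j>\tau)\le4(1+\cN(\tau))\exp\big(-(\tau/\lam_n)^\alpha/30\big).
\]
For $\epsilon>1/8$ this also holds, since the right side exceeds one.

For $t\ge1$, the event $\lam Z_j>t\lam_n$ means $\Lambda_j>\max\{\lam,t\lam_n\}$, and this threshold is at least $\mu$. Its probability is thus at most $\min\{1,4(1+\cN(\mu))e^{-t^\alpha/30}\}$. Integration gives $\E Z_j^2\lesssim\omega^2$.

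\emph{The mixed moments.} Each summand of $\hat\cK$ depends on at most one sample point. Bound $Z$ by the $Z_j$ of a part that does not contain this point. Independence and $\E\hat\cK=\cK$ give $\E[Z\hat\cK]\lesssim\omega\cK$. Since $\mu/\lam\le1+\omega$, the bound on $\E[W\hat\cK]$ follows.

Next, $U\le\|\boldsymbol\delta\|_n^2\le\Delta^2$, so $\E[WU]\lesssim(1+\omega)\Delta^2$. By \eqref{eq:order} we also have $U\le W\|(\cT+\mu)^{-1/2}\zeta\|^2$. Write $\zeta=\zeta_1+\zeta_2$ according to the two parts. Their summands are centered, because $f_\rho-f_\cH$ is orthogonal to the range of $\cS$. Hence
\[
\E[WU]\le2\sum_{j=1}^2\E\big[(6\mu/\lam+Z_{3-j})^2\big]\,\E\|(\cT+\mu)^{-1/2}\zeta_j\|^2\lesssim(1+\omega)^2\,\frac{\Delta^2\cN(\mu)}n .
\]
The smaller of the two bounds is $\Omega$.
\end{proof}

\end{document}
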